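\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{h_{\mathrm{b}}}
\newcommand{\conv}{\mathrm{conv}}

\title{Exact Characterization of Entropic Vectors in a Three-Dimensional Face of the Shannon Region Outside a Bounded Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three random variables with finite supports, the entropy region differs from the Shannon region only at the boundary. We study the face in which two of the variables are independent and each variable is a function of the other two. Tiwari and Thakor showed that the standard inner bound for this face is loose. That bound leaves one gap for every integer $m\geq1$, and Liu and Chen recently settled the first gap. We determine the entropic points in the $m$th gap exactly for all sufficiently large $m$; the threshold is not computed. The boundary is the minimum of two explicit functions. They are attained by Latin squares of orders $2m$ and $m+1$, and the second one depends on the parity of $m$. As $m$ grows, the entropic fraction of the volume of the gap tends to one half. For the remaining values of $m$ we determine the boundary near one corner of the gap.
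\end{abstract}

\section{Introduction}
To random variables $Y_1,Y_2,Y_3$ with finite supports one associates the vector
\[
\mathbf{h}=[h_1,h_2,h_3,h_{12},h_{13},h_{23},h_{123}]^\intercal
\]
of their joint entropies. Vectors obtained in this way are called \textit{entropic}, and they form the \textit{entropy region} $\Gamma_3^*$. Its closure is the \textit{Shannon region} $\Gamma_3$, the polyhedral cone cut out by the Shannon-type inequalities, but some proper faces of this cone contain non-entropic points \cite{ZhaYeu97,Yeu08}. The faces of dimension two were characterized by Mat\'u\v{s} \cite{Mat06} and by Chen and Yeung \cite{CheYeu12}. Bounds for larger faces appear in \cite{HoChaGra12,TiwTha19,ThaSal22,LiuChe26}.

This paper concerns the three-dimensional face $\mathcal F$ in which $Y_1$ and $Y_3$ are independent and any two of the variables determine the third. Characterizing it amounts to the following question. If $X$ and $Y$ are independent with entropies $a$ and $b$, and $f$ is injective in each argument, how small can $H(f(X,Y))$ be? The answer is $\max\{a,b\}$ unless $a$ and $b$ lie in the same interval
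\[
\mathcal I_m\triangleq(\log m,\log(m+1)),\qquad m\in\mathbb N .
\]
Tiwari and Thakor \cite{TiwTha19} used the XNOR function to find an entropic point of $\mathcal F$ outside the inner bound inherited from its subfaces, and they asked for better inner bounds. Liu and Chen \cite{LiuChe26} proved that this binary construction is optimal for $m=1$. For $m\geq2$ they gave an outer bound that is not attained and left the exact boundary open.

We find the exact boundary for all sufficiently large $m$. Let $U_n$ be the uniform distribution on $\{1,\ldots,n\}$, and for $n\geq2$ put
\[
\pi_{n,\lambda}\triangleq\lambda U_{\lfloor n/2\rfloor}+(1-\lambda)U_n,\qquad 0\leq\lambda\leq1 .
\]
The entropy of $\pi_{n,\lambda}$ decreases strictly with $\lambda$. Hence a function $G_n$ on $[\log\lfloor n/2\rfloor,\log n]^2$ is defined by
\begin{align}\label{eq:Gn}
G_n\big(H(\pi_{n,\lambda}),H(\pi_{n,\lambda'})\big)\triangleq H(\pi_{n,\lambda\lambda'}).
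\end{align}
We prove that there is an absolute constant $m_0$ such that, for $m\geq m_0$ and $a,b\in\mathcal I_m$,
\begin{align}\label{eq:main}
\min H(f(X,Y))=L_m(a,b)\triangleq\min\{G_{2m}(a,b),\,G_{m+1}(a,b)\}.
\end{align}
The first minimum is over all finite alphabets, all independent $X,Y$ with entropies $a,b$, and all $f$ injective in each argument. There is no error term in \eqref{eq:main}, so it characterizes the entropic points of $\mathcal F$ outside a bounded set. We do not compute $m_0$. For $2\leq m<m_0$ we show that $L_m(a,b)$ is always attained, but we prove that it is the minimum only when $a$ and $b$ are close to $\log m$.

Section \ref{sec:prelim} describes the face and the known bounds. Section \ref{sec:main} proves outer bounds for two special kinds of functions $f$, reduces the general case to these two, and gives matching distributions. It ends with consequences for both inner bounds studied in \cite{TiwTha19}. Section \ref{sec:conclusion} concludes the paper.

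\section{Preliminaries}\label{sec:prelim}
Logarithms are natural. We write $\hb$ for the binary entropy function, $\bar p=1-p$, and $p\star q=p\bar q+\bar pq$. Five extreme rays of $\Gamma_3$ will be needed. The ray $R_i$ consists of the vectors $r_i\mathbf e_i$ with $r_i\geq0$, where
\begin{align*}
\mathbf e_{12}&=[1,1,0,1,1,1,1]^\intercal, & \mathbf e_{13}&=[1,0,1,1,1,1,1]^\intercal, & \mathbf e_{23}&=[0,1,1,1,1,1,1]^\intercal,\\
\mathbf e_{123}&=[1,1,1,1,1,1,1]^\intercal, & \mathbf e_{123'}&=[1,1,1,2,2,2,2]^\intercal .
\end{align*}
All points of the first four rays are entropic. Our face is $\mathcal F=\conv(R_{12},R_{23},R_{123'})$. We use the coordinates $(a,b,c)=(h_1,h_3,h_2)$ on it, so that
\[
r_{12}=c-b,\qquad r_{23}=c-a,\qquad r_{123'}=a+b-c,
\]
and $\mathcal F=\{\max\{a,b\}\leq c\leq a+b\}$.

A point of $\mathcal F$ is entropic iff $(a,b,c)=(H(X),H(Y),H(Z))$, where $X$ and $Y$ are independent, $Z=f(X,Y)$, and $f$ is injective in each argument. We keep this notation throughout. The function $f$ is viewed as an array with \textit{rows} $x$, \textit{columns} $y$ and \textit{symbols} $z$, in which no row or column repeats a symbol. It is a \textit{Latin square} of order $n$ if there are $n$ rows, $n$ columns and $n$ symbols. The law of $Z$ is a mixture of relabelled copies of the law of $X$, and also of the law of $Y$. In particular it is majorized by both.

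The standard inner bound for $\mathcal F$ comes from the next two results.

\begin{theorem}[Mat\'u\v{s} \cite{Mat06}]\label{thm:matus}
A point of $\conv(R_{23},R_{123'})$ is entropic iff $r_{23}+r_{123'}\geq\log\lceil e^{r_{123'}}\rceil$.
\end{theorem}

\begin{proposition}[Yeung \cite{Yeu08}]\label{prop:sum}
The sum of two entropic vectors is entropic.
\end{proposition}

They imply that a point of $\mathcal F$ is entropic if $\max\{a,b\}\geq\log\lceil e^{a+b-c}\rceil$. The points that remain form the \textit{gaps}
\begin{align}\label{eq:gap}
\Omega_m\triangleq\{(a,b,c): a,b\in\mathcal I_m,\ \max\{a,b\}\leq c<a+b-\log m\},\qquad m\geq1 .
\end{align}

\begin{theorem}[Tiwari and Thakor \cite{TiwTha19}]
The gap $\Omega_1$ contains an entropic point in the relative interior of $\mathcal F$.
\end{theorem}

\begin{theorem}[Liu and Chen \cite{LiuChe26}]\label{thm:LC}
Let $\mathbf c_m(\lambda)=\lambda U_m+(1-\lambda)U_{m+1}$. If $(a,b,c)\in\mathcal F$ is entropic, $a=H(\mathbf c_m(\lambda))$ and $b=H(\mathbf c_m(\lambda'))$ with $\lambda,\lambda'\in[0,1]$, then $c\geq H(\mathbf c_m(\lambda\lambda'))$. For $m=1$ this condition is also sufficient. For $m\geq2$ and $a,b\in\mathcal I_m$ the inequality is always strict.
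\end{theorem}

For even $n$ the function \eqref{eq:Gn} is a translate of the function in Mrs.\ Gerber's Lemma \cite{WynZiv73}:
\begin{align}\label{eq:even}
G_2(\hb(p),\hb(q))=\hb(p\star q),\qquad G_{2m}(a,b)=\log m+G_2(a-\log m,b-\log m).
\end{align}
Such translates occur in the solution by Jog and Anantharam \cite{JogAna14} of the problem for abelian groups whose order is a power of two. Liu and Chen \cite{LiuChe26} also use translates of the binary construction as inner bounds, and they observe numerically that addition modulo three improves on them. For abelian groups, a sum whose entropy barely exceeds that of the summands forces closeness to a subgroup \cite{Tao10}; see \cite{GKSW26} for recent stability estimates. Lemma \ref{lem:structure} below is a statement of this kind for arbitrary arrays, at a precision where a single row matters.

\section{Main Results}\label{sec:main}
We use the functions
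\[
\eta(v)=v-v\log v,\qquad \psi(v)=1-\eta(v),\qquad v\geq0 .
\]
The function $\eta$ is concave, and it increases on $[0,1]$. On bounded intervals $\psi(v)$ is within constant factors of $(v-1)^2$, and $\psi(v)\sim(v-1)^2/2$ as $v\to1$.

Several proofs start from a sequence of counterexamples. In them, $o(1)$ tends to zero along the sequence, uniformly over rows, columns and symbols, and $o(x)$ means $x\cdot o(1)$. Constants in $O(\cdot)$ are absolute. Assertions are made for all sufficiently late terms of the sequence.

\subsection{An Outer Bound for Arrays with a Subsquare}
We first treat arrays in which almost all probability lies in a Latin subsquare of order $m$. The idea is to write $H-\log m$ as a difference of two terms, each of which is monotone under majorization.

Fix $m$, and let $\pi$ be a distribution with $\pi_1\geq\pi_2\geq\cdots$. If $\pi$ has at most $m$ atoms, let $\pi^*=\pi$. Otherwise choose $\ell>0$ with $\sum_i\min\{\pi_i/\ell,1\}=m$, and let $\pi^*_i=\max\{\pi_i,\ell\}$ for $i\leq m$. Then $\pi^*$ is a distribution on $m$ points. It is the one used by Cicalese, Gargano and Vaccaro \cite{CGV18}. Put
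\[
T(\pi)=H(\pi)-H(\pi^*),\qquad D(\pi)=\log m-H(\pi^*),
\]
so that $H(\pi)=\log m+T(\pi)-D(\pi)$.

\begin{lemma}\label{lem:water}
The functions $T$ and $D$ are non-negative. If $\pi$ is majorized by $\pi'$, then $T(\pi)\geq T(\pi')$ and $D(\pi)\leq D(\pi')$.
\end{lemma}
\begin{IEEEproof}
Let $g_\ell(v)=\ell\,\eta(\min\{v/\ell,1\})$. The expression $\sum_ig_\ell(\pi_i)-m\ell$ tends to $0$ as $\ell\to0$, and its derivative in $\ell$ is the non-increasing function $\sum_i\min\{\pi_i/\ell,1\}-m$. Its supremum is therefore $0$ if $\pi$ has at most $m$ atoms. Otherwise the supremum is attained at the level defining $\pi^*$, where it equals $\sum_{\pi_i<\ell}\pi_i\log(\ell/\pi_i)=T(\pi)$. Hence
\[
T(\pi)=\sup_{\ell>0}\Big[\sum_ig_\ell(\pi_i)-m\ell\Big],\qquad
H(\pi^*)=\inf_{\ell>0}\Big[m\ell+\sum_i\big(-\pi_i\log\pi_i-g_\ell(\pi_i)\big)\Big].
\]
Both $g_\ell(v)$ and $-v\log v-g_\ell(v)$ are concave and vanish at $0$. So $T(\pi)$ and $H(\pi^*)$ are Schur-concave. Non-negativity of $T$ and $D$ is clear.
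\end{IEEEproof}

\begin{lemma}\label{lem:G2}
At the point $(\hb(p),\hb(q))$ with $0<p,q<1/2$ we have $0\leq\partial_1G_2\leq1-2q$ and $0\leq\partial_2G_2\leq1-2p$. There is $\varepsilon_0\in(0,\log2)$ such that $\partial_1G_2+\partial_2G_2\geq1$ on $(0,\varepsilon_0]^2$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from $\partial_1G_2=(1-2q)\hb'(p\star q)/\hb'(p)$ and symmetry. For the second, let $p=\lambda q$ with $0<\lambda\leq1$. Then $\hb'(p\star q)\geq\hb'(q)-2\lambda$ and $\hb'(p)\leq\hb'(q)+\log(2/\lambda)$. As $\hb'(q)\to\infty$ when $q\to0$, for all small $q$ and all $\lambda$ we get
\[
\partial_2G_2\geq1-2\lambda q-\frac{2\lambda}{\hb'(q)}\geq1-\frac\lambda2,\qquad
\partial_1G_2\geq\frac1{2(1+\log(1/\lambda))}\geq\frac\lambda2 .
\]
\end{IEEEproof}

Let $X/A$ denote the variable obtained from $X$ by merging all values in $A$ into one value.

\begin{theorem}\label{thm:sub}
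Let $A$, $B$ and $C$ be sets of $m$ rows, $m$ columns and $m$ symbols with $f(A\times B)\subseteq C$. Suppose that each symbol in $C$ is at least as probable as each symbol outside $C$, that $p=\Pr\{X\notin A\}$ and $q=\Pr\{Y\notin B\}$ are at most $1/2$, and that $H(X/A),H(Y/B)\leq\varepsilon_0$. If $a,b\geq\log m$, then $c\geq G_{2m}(a,b)$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbf p_0$ and $\mathbf p_1$ be the laws of $X$ conditioned on $A$ and on its complement. Define $\mathbf q_0$ and $\mathbf q_1$ similarly, and let $\pi^{ij}$ be the law of $Z$ under the input laws $\mathbf p_i$ and $\mathbf q_j$. Terms of probability zero are omitted. Put
\begin{align*}
\hat a&=\hb(p)+pT(\mathbf p_1), & D_X&=\bar pD(\mathbf p_0)+pD(\mathbf p_1),\\
\hat b&=\hb(q)+qT(\mathbf q_1), & D_Y&=\bar qD(\mathbf q_0)+qD(\mathbf q_1),
\end{align*}
and $d=\min\{D_X,D_Y\}$. Then $a-\log m=\hat a-D_X$ and $\hat a\leq H(X/A)\leq\varepsilon_0$, and likewise for $b$.

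The law $\pi^{00}$ is supported in $C$. By injectivity, $\pi^{01}$ and $\pi^{10}$ are supported outside $C$. Replace $\pi^{11}$ by a copy of $(\pi^{11})^*$ placed on $C$, with the symbols of $C$ ordered by their $\pi^{11}$-probabilities. This copy is at least $\pi^{11}$ at every symbol of $C$. The replacement thus moves mass from less probable to more probable symbols, and it does not increase $H(Z)$. Afterwards the complement of $C$ has probability $p\star q$. By concavity of entropy,
\[
c\geq\hb(p\star q)+\bar p\bar qH(\pi^{00})+p\bar qH(\pi^{10})+\bar pqH(\pi^{01})+pqH((\pi^{11})^*).
\]
Each $\pi^{ij}$ is majorized by $\mathbf p_i$ and by $\mathbf q_j$. Lemma \ref{lem:water} gives the first inequality below, and Lemma \ref{lem:G2} gives the others:
\begin{align*}
c-\log m&\geq\hb(p\star q)+\bar q\,pT(\mathbf p_1)+\bar p\,qT(\mathbf q_1)-d\\
&\geq G_2(\hat a,\hat b)-d\ \geq\ G_2(\hat a-d,\hat b-d)\ \geq\ G_2(a-\log m,b-\log m).
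\end{align*}
The claim follows from \eqref{eq:even}.
\end{IEEEproof}

\subsection{An Outer Bound for Latin Squares}
Next we treat Latin squares with almost uniform inputs. It is convenient to measure entropies from $\log n$, so let
\[
\Phi_n(\alpha,\beta)=\log n-G_n(\log n-\alpha,\log n-\beta).
\]
This function is non-decreasing in each argument. For a $\pm1$-valued variable $\sigma$ with mean $\mu$, put $\phi(\mu,\xi)=\E\psi(1+\xi(\sigma-\mu))$. Expansion of $\psi$ at $1$ shows that $\phi(\mu,\xi)=\frac12\xi^2e^{\Lambda(\mu,\xi)}$, where $\Lambda$ is analytic near the origin, $\Lambda(-\mu,-\xi)=\Lambda(\mu,\xi)$, and
\[
\Lambda(\mu,\xi)=-\mu^2+\tfrac23\mu\xi+\tfrac16\xi^2+O(\mu^4+\xi^4).
\]
The difference $\Lambda(\mu,\xi)-\Lambda(\mu,-\xi)$ is odd in each variable, so it is divisible by $\mu\xi$. As $\mu,\xi\to0$ we therefore have
\begin{gather}
\phi\sim\frac{\xi^2}2,\qquad\frac{\partial\log\phi}{\partial\log|\xi|}=2+o(1),\qquad\frac{\partial\log\phi}{\partial\mu}=o(1),\label{eq:F1}\\
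\log\phi(\mu,\xi)-\log\phi(\mu,-\xi)=\big(\tfrac43+o(1)\big)\mu\xi.\label{eq:F2}
\end{gather}
Let $\mu_0=0$ for even $n$ and $\mu_0=-1/n$ for odd $n$, and let $\kappa_0=1+\mu_0$. Then $\log n-H(\pi_{n,\lambda})=\phi(\mu_0,\lambda/\kappa_0)$. So, for small $\xi,\xi'\geq0$,
\begin{align}\label{eq:Phi}
\Phi_n\big(\phi(\mu_0,\xi),\phi(\mu_0,\xi')\big)=\phi(\mu_0,\kappa_0\xi\xi').
\end{align}
With \eqref{eq:F1} this gives, as $n\to\infty$ and $\alpha,\beta\to0$,
\begin{align}\label{eq:F3}
\Phi_n\sim2\alpha\beta,\qquad\frac{\partial\log\Phi_n}{\partial\log\alpha}=1+o(1),\qquad\frac{\partial\log\Phi_n}{\partial\log\beta}=1+o(1).
\end{align}

\begin{theorem}\label{thm:latin}
For all sufficiently large $n$, if $f$ is a Latin square of order $n$ and $a,b\geq\log n-2/n$, then $c\geq G_n(a,b)$.
\end{theorem}
\begin{IEEEproof}
Let $(\alpha_1,\alpha_2,\alpha_3)=(\log n-a,\log n-b,\log n-c)$. Suppose that $\alpha_3>\Phi_n(\alpha_1,\alpha_2)$ along a sequence with $n\to\infty$. Then $\alpha_1,\alpha_2>0$, since a uniform input makes $Z$ uniform.

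In this proof, $\E$ and all norms refer to a uniformly random cell, and $\|\cdot\|$ is the $L^2$ norm. The row, column and symbol of the cell are its coordinates $1$, $2$ and $3$. They are uniform and pairwise independent. A \textit{line} is the set of $n$ cells on which one coordinate takes a given value. Two distinct lines share at most one cell.

Write the probability mass functions of $X,Y,Z$ as $(1+F_i)/n$, $i=1,2,3$, so that $\alpha_i=\E\psi(1+F_i)$. For a function $g$ of the row and a function $g'$ of the column, let $g*g'$ be the conditional mean of $gg'$ given the symbol. Then $F_3=F_1*F_2$. The Minkowski and Cauchy--Schwarz inequalities give
\begin{align}\label{eq:young}
\|g*g'\|\leq\min\{\|g\|_1\|g'\|,\|g\|\|g'\|_1\},\qquad\|g*g'\|_\infty\leq\|g\|\|g'\|.
\end{align}
For $i=1,2$, the bound $n\alpha_i\leq2$ implies $\|F_i\|_\infty=O(1)$, and hence $\|F_i\|^2=O(\alpha_i)$. Thus $\|F_3\|_\infty=O(1/n)$ and $\alpha_3\sim\|F_3\|^2/2$.

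\textit{Step 1: The square has an approximate binary quotient.}
For $i=1,2$, write $F_i/\sqrt{2\alpha_i}=g_i+g_i'$, where $g_i$ is the part on which $|F_i|\leq n^{-1/4}$. Then
\[
\|g_i'\|_1\leq\frac{n^{1/4}\|F_i\|^2}{\sqrt{2\alpha_i}}=o(1),\qquad\|g_i\|^2+c_0\|g_i'\|^2\leq1+o(1)
\]
for an absolute constant $c_0>0$. By \eqref{eq:F3} and our assumption, $\|F_3\|\geq(2-o(1))\sqrt{\alpha_1\alpha_2}$. So \eqref{eq:young} gives $\|g_1*g_2\|\geq1-o(1)$, and then $\|g_i\|_1\geq1-o(1)$. It follows that $\|g_i'\|=o(1)$ and $\||g_i|-1\|=o(1)$. Hence there are $\pm1$-valued functions $\sigma_1$ of the row and $\sigma_2$ of the column such that
\begin{align}\label{eq:signs}
\|F_i/\sqrt{2\alpha_i}-\sigma_i\|=o(1),\qquad i=1,2 .
\end{align}
Let $\sigma_3$ be the sign of $\sigma_1*\sigma_2$, taken as $1$ at zeros. Then $\E\sigma_1\sigma_2\sigma_3=\|\sigma_1*\sigma_2\|_1\geq\|\sigma_1*\sigma_2\|^2\geq1-o(1)$.

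Call a cell \textit{bad} if $\sigma_1\sigma_2\sigma_3=-1$ on it. Only $o(n)$ lines have more than half of their cells bad. Reverse the signs of all these lines simultaneously. Afterwards \eqref{eq:signs} still holds, the fraction $\epsilon$ of bad cells is $o(1)$, and the fraction of bad cells in every line is at most $1/2+o(1)$. Let $e_i$ be this last fraction, as a function of coordinate $i$.

Let $\mu_i=\E\sigma_i$. We have $\mu_1,\mu_2=o(1)$ by \eqref{eq:signs}, and $\mu_3=\mu_1\mu_2+O(\epsilon)=o(1)$. For signs $\theta_i$ with $\theta_1\theta_2\theta_3=-1$,
\[
0\leq\E\prod_i(1+\theta_i\sigma_i)=2\epsilon+\sum_i\theta_i\mu_i+O\big(\max_i\mu_i^2\big).
\]
Suitable choices of the $\theta_i$ give
\begin{align}\label{eq:imbalance}
2\epsilon\geq(1-o(1))\max_i|\mu_i|,\qquad\text{and}\qquad2\epsilon\geq(1-o(1))\sum_i|\mu_i|\ \text{ if }\mu_1\mu_2\mu_3>0 .
\end{align}

\textit{Step 2: Reduction to two-valued distributions.}
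Call a function of coordinate $i$ \textit{balanced} if its conditional mean given $\sigma_i$ is zero. Write
\[
F_i=\xi_i(\sigma_i-\mu_i)+F_i',\qquad b_i=1+\xi_i(\sigma_i-\mu_i)=1+o(1),
\]
with $F_i'$ balanced. The chain rule for relative entropy gives
\[
\alpha_i=\phi(\mu_i,\xi_i)+\alpha_i',\qquad\alpha_i'=\E[b_i\psi(1+F_i'/b_i)].
\]
For $i=1,2$ we have $\xi_i\sim\sqrt{2\alpha_i}$ by \eqref{eq:signs}. Therefore
\[
\omega\triangleq\alpha_1'/\alpha_1+\alpha_2'/\alpha_2=o(1),\qquad\|F_i'\|=O(\xi_i\sqrt\omega)\quad(i=1,2).
\]
Put $k_i=\sigma_i(e_i-\E[e_i|\sigma_i])$, $v_i=\|k_i\|^2$ and $v=v_1+v_2+v_3=o(1)$. Let $\{i,j,l\}=\{1,2,3\}$, and let $g$ and $g'$ be balanced functions of coordinates $i$ and $j$. Since $\sigma_1\sigma_2\sigma_3=1-2\cdot\one_{\rm bad}$, pairwise independence gives
\begin{align}\label{eq:two}
\E[g\sigma_j\sigma_l]=-2\E[gk_i],\qquad|\E[gg'\sigma_l]|\leq2\sqrt\epsilon\,\|g\|\|g'\|.
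\end{align}
Also, the product of $g$ with a function of just one other coordinate has mean zero. Expanding $(1-\mu_3^2)\xi_3=\E[F_1F_2\sigma_3]$, we obtain
\[
(1-\mu_3^2)\xi_3=\xi_1\xi_2(1-2\epsilon-\mu_1\mu_2\mu_3)-2\xi_2\E[F_1'k_1]-2\xi_1\E[F_2'k_2]+o(\xi_1\xi_2\omega).
\]
To bound the middle terms, use $xy\leq\psi(1+x)+e^y-1-y$ with $x=F_i'/b_i$ and $y=\pm2\theta\xi_ik_i$, where $\theta=1.1$. Multiplying by $b_i$ and averaging gives
\[
2\theta\xi_i\,|\E[F_i'k_i]|\leq\alpha_i'+(2+o(1))\theta^2\xi_i^2v_i .
\]
With $\kappa=(1-2\epsilon-\mu_1\mu_2\mu_3)/(1-\mu_3^2)$, it follows that
\begin{align}\label{eq:xi3}
\Big|\frac{\xi_3}{\kappa\xi_1\xi_2}-1\Big|\leq(1+o(1))\Big(\frac\omega{2\theta}+2\theta(v_1+v_2)\Big).
\end{align}
Similarly, expand $\|F_3'\|^2=\E[F_1F_2F_3']$ by \eqref{eq:two}, bounding $|\E[F_1'F_2'F_3']|$ by the product of the three norms. This gives $\|F_3'\|\leq\xi_1\xi_2(2\sqrt{v_3}+o(\sqrt\omega))$. Since $F_3'=o(1)$ uniformly, we get
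\begin{align}\label{eq:a3}
\alpha_3'/\phi(\mu_3,\xi_3)\leq(4+o(1))v_3+o(\omega).
\end{align}
Now $1/\theta<0.95$ and $4\theta<4.5$. So \eqref{eq:F1}, \eqref{eq:xi3} and \eqref{eq:a3} give the first inequality below, and \eqref{eq:F3} gives the second:
\begin{align*}
\log\alpha_3&\leq\log\phi(\mu_3,\kappa\xi_1\xi_2)+0.95\,\omega+4.5\,v,\\
\log\Phi_n(\alpha_1,\alpha_2)&\geq\log\Phi_n\big(\phi(\mu_1,\xi_1),\phi(\mu_2,\xi_2)\big)+0.95\,\omega .
\end{align*}
A counterexample must therefore satisfy
\begin{align}\label{eq:key}
\mathcal D\triangleq\log\Phi_n\big(\phi(\mu_1,\xi_1),\phi(\mu_2,\xi_2)\big)-\log\phi(\mu_3,\kappa\xi_1\xi_2)<4.5\,v .
\end{align}

\textit{Step 3: The order is odd and the sign classes are almost equal.}
We need a counting fact. Let $\mathcal S$ be a set of $\zeta n^2$ cells with $\zeta=o(1)$. Suppose that each line carries a number $\tilde e\in[0,1/2+o(1)]$ which is at most twice the fraction of its cells lying in $\mathcal S$. Then
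\begin{align}\label{eq:count}
\E[\one_{\mathcal S}(\tilde e_1+\tilde e_2+\tilde e_3)]\leq(1/2+o(1))\zeta,
\end{align}
where $\tilde e_1,\tilde e_2,\tilde e_3$ belong to the three lines through the cell. Indeed, at most $6\zeta^{3/4}n$ lines have $\tilde e>\zeta^{1/4}$. At most $36\zeta^{3/2}n^2$ cells lie on two such lines, and on every other cell the sum is at most $1/2+o(1)$.

Applied to the bad cells, \eqref{eq:count} gives
\[
v\leq\sum_i\E e_i^2=\E[\one_{\rm bad}(e_1+e_2+e_3)]\leq(1/2+o(1))\epsilon .
\]
We have $|\mu_0|\leq|\mu_i|=O(\epsilon)$ by parity and \eqref{eq:imbalance}. By \eqref{eq:F1} and \eqref{eq:F3}, replacing the first argument of each $\phi$ in $\mathcal D$ by $\mu_0$ changes $\mathcal D$ by $o(\epsilon)$. Then \eqref{eq:Phi} yields
\[
\mathcal D=(2+o(1))\log(\kappa_0/\kappa)+o(\epsilon)=4\epsilon-2|\mu_0|+o(\epsilon).
\]
So \eqref{eq:key} implies $1.7\epsilon<2|\mu_0|$. This is impossible for even $n$. For odd $n$ it gives $2\epsilon<2.4/n$. Each $n\mu_i$ is then an odd integer, so \eqref{eq:imbalance} forces $|\mu_i|=1/n$ for all $i$, and $\mu_1\mu_2\mu_3<0$.

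\textit{Step 4: The remaining case.}
If two of the $\mu_i$ are positive, negate $\sigma_i$, $\mu_i$ and $\xi_i$ for these two indices. This does not change the bad cells, $v$, $\kappa$ or $\mathcal D$. Now all $\mu_i$ equal $-1/n$, but $\xi_1$ and $\xi_2$ may be negative.

Let $\mathcal S$ be the set of cells with exactly one minus sign, and let $|\mathcal S|=\zeta n^2$. In a line with sign $+$, the bad cells are exactly those in $\mathcal S$. In a line with sign $-$, each of the other two coordinates has sign $+$ on $(n-1)/2$ cells. Hence the number of cells with three minus signs in that line is one more than the number of its cells in $\mathcal S$. Summing over the $3(n+1)/2$ lines with sign $-$ gives
\[
\epsilon=\frac{n+1}{2n^2}+\frac43\zeta,\qquad\text{and so}\qquad\kappa=\kappa_0-\frac{8\zeta}{3(1-n^{-2})}.
\]
Moreover, $\tilde e_i=e_i-\frac1n\one_{\{\sigma_i=-1\}}$ equals the fraction of the line lying in $\mathcal S$ when $\sigma_i=1$, and twice that fraction otherwise. By \eqref{eq:count},
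\[
v\leq\sum_i\E\tilde e_i^2\leq2\E[\one_{\mathcal S}(\tilde e_1+\tilde e_2+\tilde e_3)]\leq(1+o(1))\zeta .
\]
Finally, compare $\mathcal D$ with its value at $|\xi_1|,|\xi_2|$. By \eqref{eq:F2} and \eqref{eq:F3}, each negative $\xi_i$ raises the first term of $\mathcal D$ by $(4/3+o(1))|\xi_i|/n$. The second term changes only if exactly one $\xi_i$ is negative, and then by the smaller amount $O(|\xi_1\xi_2|/n)$. Thus
\[
\mathcal D\geq\log\phi(\mu_0,\kappa_0|\xi_1\xi_2|)-\log\phi(\mu_0,\kappa|\xi_1\xi_2|)=(16/3+o(1))\zeta\geq4.5\,v,
\]
which contradicts \eqref{eq:key}.
\end{IEEEproof}

\subsection{Outer Bounds for the Face}
We now allow arbitrary arrays. Given $m$, define the \textit{weights}
\[
P_x=m\Pr\{X=x\},\qquad Q_y=m\Pr\{Y=y\},\qquad W_z=m\Pr\{Z=z\}.
\]
The cell $(x,y)$ contributes $P_xQ_y/m$ to the weight of its symbol. Put
\begin{align}\label{eq:stu}
s=m(a-\log m),\qquad t=m(b-\log m),\qquad u=m(c-\log m).
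\end{align}
Then
\begin{align}\label{eq:eta}
\sum_x\eta(P_x)=m+s,\qquad\sum_y\eta(Q_y)=m+t,\qquad\sum_z\eta(W_z)=m+u .
\end{align}

\begin{lemma}\label{lem:flat}
Suppose that $0\leq s,t\leq u\leq1$. Each of the weight vectors $V=P,Q,W$ satisfies
\[
\max_iV_i=O(1),\qquad\sum_{V_i\geq1/2}(V_i-1)^2+\sum_{V_i<1/2}\eta(V_i)=O(u),\qquad|\{i:V_i\geq1/2\}|=m+O(u).
\]
\end{lemma}
\begin{IEEEproof}
The function $\rho(x)=x^2/(1+|x|)$ is even and convex. It satisfies $\rho(x+y)\leq2\rho(x)+2\rho(y)$ and $\rho(x)\leq3(x+e^{-x}-1)$. Under the law of $(X,Y,Z)$ we have $\E\log(Q_Y/W_Z)=c-b\leq u/m$, and $\E[W_Z/Q_Y]\leq1$ by injectivity. Hence
\[
\E\rho(\log Q_Y-\log W_Z)\leq3u/m .
\]
The same holds with $P_X$ in place of $Q_Y$, so $\E\rho(\log P_X-\log Q_Y)=O(u/m)$. Apply Jensen's inequality in $Y$, which is independent of $X$, and use $\E\log Q_Y=-t/m$. This gives $\E\rho(\log P_X)=O(u/m)$, and the same bound follows for $Q_Y$ and $W_Z$. Thus $\sum_iV_i\rho(\log V_i)=O(u)$. This implies the first claim, and then the second. The third follows from the second and \eqref{eq:eta}.
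\end{IEEEproof}

This already settles a corner of every gap.

\begin{theorem}\label{thm:corner}
For every $m\geq1$ there is $\varepsilon_m>0$ such that each entropic point of $\mathcal F$ with $\log m<a,b<\log m+\varepsilon_m$ satisfies $c\geq G_{2m}(a,b)$.
\end{theorem}
\begin{IEEEproof}
Otherwise there are counterexamples with $m$ fixed and $s,t\to0$. As $G_{2m}(a,b)\leq a+b-\log m$, also $u\to0$. By Lemma \ref{lem:flat}, exactly $m$ rows, $m$ columns and $m$ symbols have weights tending to $1$, and the sum of $\eta$ over the other weights tends to $0$. Call these sets $A,B,C$. A cell of $A\times B$ contributes $(1+o(1))/m$ to its symbol, so that symbol lies in $C$. Moreover,
\begin{align}\label{eq:merge}
H(X/A)\leq\frac1m\sum_{x\notin A}\big(\eta(P_x)+P_x\log m\big)
\end{align}
tends to $0$, and so does $H(Y/B)$. Theorem \ref{thm:sub} gives a contradiction.
\end{IEEEproof}

For large $m$, the weight of a symbol is governed by its number of occurrences.

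\begin{lemma}\label{lem:occur}
Suppose that $0\leq s,t\leq u\leq1$. Consider the subarray on the $k_1$ heaviest rows and the $k_2$ heaviest columns, and let $K=1+|k_1-m|+|k_2-m|$. If the symbol $z$ is absent from $d_z$ columns of this subarray, then
\[
mW_z=m-d_z+O\big(K+\sqrt{Kd_z}\big).
\]
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:flat}, the other rows have total weight $O(K)$, and the sums of $P_x-1$ and of $(P_x-1)^2$ over the chosen rows are $O(K)$. The same holds for columns. So cells outside the subarray contribute $O(K)$ to $mW_z$. For the $k_2-d_z$ cells inside it that carry $z$, write
\[
P_xQ_y=1+(P_x-1)+(Q_y-1)+(P_x-1)(Q_y-1).
\]
The last term sums to $O(K)$ by the Cauchy--Schwarz inequality. The sum of $P_x-1$ differs from its sum over all chosen rows by a sum over $d_z+O(K)$ rows. By the same inequality it is $O(K+\sqrt{Kd_z})$. The sum of $Q_y-1$ is treated in the same way.
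\end{IEEEproof}

The next lemma shows that any counterexample to \eqref{eq:main} is close to a Latin square of order $m$ or $m+1$.

\begin{lemma}\label{lem:structure}
Consider a sequence with $m\to\infty$ and $0<s,t\leq u<\min\{1,s+t\}$. After passing to a subsequence and possibly exchanging $X$ and $Y$, the following holds with $k=m$ throughout or with $k=m+1$ throughout. The $k$ heaviest rows and the $m$ heaviest columns all have weight at least $1/10$, and there is a set $C$ of $k$ symbols with $\sum_{z\notin C}W_z=o(1)$.
\end{lemma}
\begin{IEEEproof}
Call a row or column \textit{heavy} if its weight is at least $\delta=(\log m)^{-1/4}$, and \textit{light} otherwise. Let $k_X$ be the number of heavy rows, $\Delta_X$ the sum of $\psi(P_x)$ over heavy rows, and $\tau_X$ the sum of $\eta(P_x)$ over light rows. With the same notation for columns, \eqref{eq:eta} reads
\begin{align}\label{eq:XY}
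m+s=k_X-\Delta_X+\tau_X,\qquad m+t=k_Y-\Delta_Y+\tau_Y .
\end{align}
We may assume that $k\triangleq k_X\geq k_Y$, and that $s\geq t$ if $k_X=k_Y$. By Lemma \ref{lem:flat}, $\tau_X,\tau_Y=O(1)$ and $m-O(1)\leq k_Y\leq k\leq m+O(1/\delta)$.

Call a symbol \textit{rare} if $W_z<m^{-1/4}$, and \textit{common} otherwise. By the same lemma, there are $m+O(m^{1/4})$ common symbols, and the rare symbols have total weight $O(1/\log m)$. Let $\tau_Z$ be the sum of $\eta(W_z)$ over rare symbols.

\textit{Step 1: Common symbols.}
The \textit{core} is the subarray on the heavy rows and heavy columns. Let $\nu_z$ be the fraction of the columns of the core in which $z$ occurs, so that $\sum_z\nu_z=k$. Each core cell contributes at least $\delta^2/m$ to its symbol. Hence only $o(m)$ core cells carry rare symbols, and
\begin{align}\label{eq:nu}
\sum_{z\text{ common}}\nu_z=k-o(1),\qquad\sum_{z\text{ common}}(1-\nu_z)=O(m^{1/4}).
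\end{align}
Lemma \ref{lem:occur}, with $K=O(1/\delta)$, gives
\begin{align}\label{eq:Wnu}
|W_z-\nu_z|=O\big(K/m+\sqrt{K(1-\nu_z)/m}\big).
\end{align}
Let $C$ be the set of common symbols with $\nu_z\geq1/2$. For $z\in C$,
\[
|\eta(W_z)-\eta(\nu_z)|=O\big((1-\nu_z)|W_z-\nu_z|+|W_z-\nu_z|^2\big).
\]
By \eqref{eq:nu} there are $O(m^{1/4})$ other common symbols, and for each of them this difference is $O(\sqrt{K/m}\log m)$. By \eqref{eq:nu} and \eqref{eq:Wnu}, all these differences sum to $o(1)$. Therefore
\begin{align}\label{eq:Z}
m+u=k+J+\tau_Z+o(1),\qquad J\triangleq\sum_{z\text{ common}}\nu_z\log(1/\nu_z)\geq0 .
\end{align}
In particular $k\leq m+1$, so that $K=O(1)$ and $J=O(1)$. Note also that
\begin{align}\label{eq:J}
\sum_{z\in C}(1-\nu_z)+\sum_{z\text{ common},\,z\notin C}\nu_z\leq2J .
\end{align}

\textit{Step 2: Rare symbols.}
We claim that
\begin{align}\label{eq:dust}
\tau_Z\geq\tau_X+\tau_Y-o(1).
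\end{align}
Consider the cells that lie in a light row and a heavy column. The sum of $\eta(P_x)Q_y$ over them is $m\tau_X-O(1)$. A symbol $z\in C$ occupies at most $k_Y(1-\nu_z)$ of these cells. By \eqref{eq:J} this makes $O(m)$ cells in total, and each contributes $O(\eta(\delta))=o(1)$ to the sum. Each of the $O(m^{1/4})$ other common symbols occurs at most once in a row, so it contributes $O(\tau_X)=O(1)$. The cells with rare symbols thus contribute $m\tau_X-o(m)$. For such a cell, with symbol $z$,
\[
P_xQ_y\log(e/W_z)=\eta(P_x)Q_y+Q_yP_x\log(P_x/W_z)\geq\eta(P_x)Q_y-Q_yW_z .
\]
Every pair $(y,z)$ occurs at most once, so the terms $Q_yW_z$ sum to $O(m/\log m)$.

Now $m\tau_Z$ is the sum of the positive numbers $P_xQ_y\log(e/W_z)$ over all cells with rare symbols. We have shown that the cells in light rows and heavy columns supply at least $m\tau_X-o(m)$. The cells in heavy rows and light columns supply at least $m\tau_Y-o(m)$ by the same argument, because $z\in C$ occupies at most $k_Y(1-\nu_z)+O(1)$ of them. This proves \eqref{eq:dust}.

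\textit{Step 3: The two cases.}
Pass to a subsequence on which either $k\leq m$ or $k=m+1$. If $k\leq m$, then \eqref{eq:XY}, \eqref{eq:Z} and \eqref{eq:dust} give
\[
0<s+t-u\leq k_Y-m-\Delta_X-\Delta_Y-J+o(1).
\]
So $k=k_Y=m$, and $\Delta_X,\Delta_Y,J=o(1)$.

If $k=m+1$, then \eqref{eq:Z} and \eqref{eq:dust} give $J,\tau_X,\tau_Y=o(1)$ and $u=1-o(1)$. From $t>0$ we get $k_Y\geq m$ and $\Delta_Y\leq k_Y-m+o(1)$. If $k_Y=m$ then $t=o(1)$, and otherwise $s\geq t$. Since $s+t>u$, in either event $s\geq1/2-o(1)$, and so $\Delta_X\leq1/2+o(1)$.

As $\psi>0.6$ on $[0,1/10]$, the asserted lower bounds on the weights follow in both cases. Also $J=o(1)$ in both cases, so \eqref{eq:nu} and \eqref{eq:J} give $|C|=k$. By \eqref{eq:Wnu} and \eqref{eq:J}, the $O(m^{1/4})$ common symbols outside $C$ have total weight $o(1)$. The rare symbols also have total weight $o(1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:outer}
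There is an integer $m_0$ such that, for $m\geq m_0$, every entropic point of $\mathcal F$ with $a,b\in\mathcal I_m$ satisfies $c\geq L_m(a,b)$.
\end{theorem}
\begin{IEEEproof}
Take counterexamples with $m\to\infty$. Since $G_{m+1}\leq\log(m+1)$ and $G_{2m}(a,b)\leq a+b-\log m$, they satisfy the hypothesis of Lemma \ref{lem:structure}. Let $k$ and $C$ be as in that lemma, and put $w=\sum_{z\notin C}W_z=o(1)$. Let $A$ consist of the $k$ heaviest rows and $B$ of the $m$ heaviest columns.

Let $N$ be the number of cells of $A\times B$ whose symbol is outside $C$. Then $N\leq100mw=o(m)$. Since $|A|=|C|$, each column of $A\times B$ misses as many symbols of $C$ as it has cells with other symbols. Thus $\sum_{z\in C}d_z=N$ in Lemma \ref{lem:occur}, and that lemma gives
\begin{align}\label{eq:flatC}
\sum_{z\in C}(W_z-1)^2=O(1/m+N^2/m^2).
\end{align}
In particular $W_z=1+o(1)$ on $C$, so $C$ consists of the $k$ heaviest symbols. If $N\geq1$, the right side of \eqref{eq:flatC} is $O(N/m)$.

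\textit{Case 1: $k=m$.}
At most $N$ cells with $x\notin A$ and $y\in B$ carry a symbol of $C$. Hence $\Pr\{Z\notin C|X=x\}\geq1/2$ for $x\notin A$, whereas $\Pr\{Z\notin C\}\leq1/m$. Keep only the term of this $x$ in $I(X;Z)$ and apply data processing. This gives
\[
\frac1m\geq c-b=I(X;Z)\geq\frac{P_x}m\Big(\frac12\log m-\log2\Big).
\]
So $P_x=O(1/\log m)$ for $x\notin A$. The same statements hold with rows and columns exchanged.

If $N\geq1$, modify the array as follows. Fill $A\times B$ with any Latin square on $C$. Give a new symbol of its own to each cell that carries a symbol of $C$ and satisfies exactly one of $x\in A$ and $y\in B$. The result is again injective in each argument. The sum $\sum_z\eta(W_z)$ changes in three ways.
\begin{itemize}
\item There are at most $2N$ new symbols, each of weight $O(1/(m\log m))$. They add $O(N/m)$.
\item Since $\eta\leq1$, the contribution of $C$ rises by at most $\sum_{z\in C}\psi(W_z)=O(N/m)$.
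\item No old symbol outside $C$ gains weight, and together they lose at least $N/(100m)$. As $\eta'\geq\log(1/w)$ on $(0,w]$, their contribution falls by at least $N\log(1/w)/(100m)$.
\end{itemize}
Because $w=o(1)$, the modification lowers $H(Z)$, and it leaves $X$ and $Y$ unchanged.

We may therefore assume that $f(A\times B)\subseteq C$. The symbols in $C$ now have weight at least $1/100$, and the others have weight $o(1)$. By Lemma \ref{lem:flat} and \eqref{eq:merge}, $\Pr\{X\notin A\}=O(1/m)$ and $H(X/A)=O((\log m)/m)$, and likewise for $Y$. Theorem \ref{thm:sub} gives $c\geq G_{2m}(a,b)$, a contradiction.

\textit{Case 2: $k=m+1$.}
Put $n=m+1$, and multiply all weights and $w$ by $n/m$, keeping their names. The weights are now $n$ times the probabilities, and \eqref{eq:flatC} remains valid. Let $(\alpha,\beta,\gamma)=(\log n-a,\log n-b,\log n-c)$. Then
\begin{align}\label{eq:gamma}
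0<n\gamma=\sum_{z\in C}\psi(W_z)-\tau,\qquad\tau\triangleq\sum_{z\notin C}\eta(W_z)\geq\eta(w).
\end{align}
So $\tau=o(1)$ and $w=o(\tau)$. If $N\geq1$, the first sum in \eqref{eq:gamma} is $O(N/m)=O(w)=o(\tau)$, which is impossible. Hence $N=0$.

The subarray $A\times B$ has $n$ rows and $n-1$ columns, and it uses only the $n$ symbols of $C$. Each row misses one symbol and each symbol misses one row. Let $B'$ be $B$ together with the next heaviest column; add a column of probability zero with new symbols if there is none. Writing the missing symbols in this column gives a Latin square $f'$ on $A\times B'$. It agrees with $f$ at every cell where $f$ has a symbol of $C$. Let $X'$ and $Y'$ be independent, with the laws of $X$ and $Y$ conditioned on $A$ and $B'$. Put $Z'=f'(X',Y')$, and define $\alpha',\beta',\gamma'$ accordingly.

By majorization, $p=\Pr\{X\notin A\}$ and $\Pr\{Y\notin B'\}$ are at most $\Pr\{Z\notin C\}=w/n$. So the laws of $Z$ and $Z'$ are at total variation distance $O(w/n)$. Since $\psi$ is Lipschitz near $1$, \eqref{eq:gamma} gives
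\begin{align}\label{eq:gain}
n\gamma'\geq n\gamma+\tau-O(w)\geq n\gamma+\tau/2 .
\end{align}
Next, the function $V\mapsto\min_{|S|=n}\sum_{i\notin S}\eta(\min\{V_i,1\})$ is symmetric and concave, and $W$ is a mixture of relabelled copies of $P$. Hence $\sum_{x\notin A}\eta(P_x)\leq\tau$, and
\[
\bar p\,n\alpha'+n\psi(\bar p)=\sum_{x\in A}\psi(P_x)=n\alpha+\sum_{x\notin A}\eta(P_x)\leq n\alpha+\tau .
\]
As $\alpha<1/m$ and $p=o(\tau/n)$, we get $\alpha'\leq\alpha+2\tau/n\leq2/n$. Likewise $\beta'\leq\beta+2\tau/n\leq2/n$. By \eqref{eq:F3}, the partial derivatives of $\Phi_n$ are $O(1/n)$ on $(0,2/n]^2$. Theorem \ref{thm:latin} and \eqref{eq:gain} now yield
\[
\gamma+\frac\tau{2n}\leq\gamma'\leq\Phi_n(\alpha',\beta')\leq\Phi_n(\alpha,\beta)+O(\tau/n^2).
\]
Thus $\gamma\leq\Phi_n(\alpha,\beta)$. This says that $c\geq G_{m+1}(a,b)$, a contradiction.
\end{IEEEproof}

\subsection{Tightness of the Outer Bounds}
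The matching distributions exist for every $m$. They use the classical fact that a Latin square of order $n$ can have a subsquare of order $\lfloor n/2\rfloor$ \cite{Eva60}. We include a construction for completeness.

\begin{theorem}\label{thm:inner}
If $m\geq1$, $a,b\in\mathcal I_m$ and $L_m(a,b)\leq c\leq a+b$, then $(a,b,c)$ is entropic.
\end{theorem}
\begin{IEEEproof}
Let $n\geq2$ and $j=\lfloor n/2\rfloor$. For even $n$, let $f$ be addition in $\mathbb Z_j\times\mathbb Z_2$. For odd $n$, take any Latin square $f$ on $\{\hat1,\ldots,\hat\jmath\}$ and extend it to $\{\hat1,\ldots,\hat\jmath\}\cup\mathbb Z_{j+1}$ by
\[
f(\hat\imath,x)=f(x,\hat\imath)=x+i,\qquad f(x,x)=x,\qquad f(x,x+i)=\hat\imath\qquad(x\in\mathbb Z_{j+1},\ 1\leq i\leq j).
\]
In both cases $f$ is a Latin square of order $n$ with a subsquare of order $j$. If both inputs are uniform on the subsquare, so is the output. If either input is uniform on all $n$ points, so is the output. Hence the input laws $\pi_{n,\lambda}$ and $\pi_{n,\lambda'}$ give the output law $\pi_{n,\lambda\lambda'}$. Taking $n=2m$ and $n=m+1$ shows that $(a,b,L_m(a,b))$ is entropic.

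To reach a larger $c$, move the law of $X$ along the segment towards the point mass at its most probable value. By majorization, $H(X)\leq a$ along this segment. The coefficient $r_{123'}=H(X)+b-H(Z)$ varies continuously from $a+b-L_m(a,b)$ to $0$. Stop when it equals $a+b-c$, and add $(a-H(X))\mathbf e_{12}$ by Proposition \ref{prop:sum}.
\end{IEEEproof}

\begin{theorem}\label{thm:char}
Let $(a,b,c)\in\mathcal F$. If no interval $\mathcal I_m$ contains both $a$ and $b$, the point is entropic. If $a,b\in\mathcal I_m$, and either $m\geq m_0$ or $a,b<\log m+\varepsilon_m$, the point is entropic iff
\[
c\geq\min\{G_{2m}(a,b),\,G_{m+1}(a,b)\}.
\]
\end{theorem}
\begin{IEEEproof}
In the first case the point lies in none of the gaps \eqref{eq:gap}. The second case follows from Theorems \ref{thm:corner}, \ref{thm:outer} and \ref{thm:inner}.
\end{IEEEproof}

We can now say how loose the standard inner bound is for large $m$.

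\begin{corollary}\label{cor:volume}
For fixed $s,t\in(0,1)$,
\begin{align}\label{eq:limit}
\lim_{m\to\infty}m\Big[L_m\Big(\log m+\frac sm,\ \log m+\frac tm\Big)-\log m\Big]=\min\{s+t,1\}.
\end{align}
In the coordinates $(a,b,c)$, the non-entropic part of $\Omega_m$ has volume $(1+o(1))/(6m^3)$ as $m\to\infty$. This is asymptotically one half of the volume of $\Omega_m$.
\end{corollary}
\begin{IEEEproof}
If $\hb(p)=s/m$ and $\hb(q)=t/m$ with $p,q\leq1/2$, then $p\star q\sim(s+t)/(m\log m)$. So $G_{2m}$ gives the limit $s+t$. By \eqref{eq:F3}, $G_{m+1}=\log(m+1)-O(m^{-2})$, which gives the limit $1$. By Theorem \ref{thm:char} and dominated convergence, $m^3$ times the non-entropic volume tends to
\[
\int_0^1\!\!\int_0^1\big(\min\{s+t,1\}-\max\{s,t\}\big)\,ds\,dt=\frac56-\frac23=\frac16 .
\]
The volume of $\Omega_m$ is $\frac13\log^3(1+1/m)$.
\end{IEEEproof}

Thus both terms of the minimum are needed, and in the scale \eqref{eq:stu} the non-entropic part of the gap approaches a tetrahedron. In the same scale, the bound of Theorem \ref{thm:LC} tends to $u\geq\eta(x+y-xy)$, where $s=\eta(x)$ and $t=\eta(y)$ with $x,y\in(0,1)$. At $s=t=1/2$ that bound is about $0.71$, whereas the true limit is $1$.

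The second face whose inner bound was shown to be loose in \cite{TiwTha19} reduces to $\mathcal F$ by a standard time-sharing construction.

\begin{corollary}\label{cor:four}
A point of $\conv(R_{12},R_{13},R_{23},R_{123},R_{123'})$ is entropic if $h_i+h_j>h_{ij}$ for all three pairs. Otherwise it lies in $\mathcal F$ after a permutation of the variables. Hence Theorem \ref{thm:char} also characterizes the entropic points of this face outside a bounded set.
\end{corollary}
\begin{IEEEproof}
We have $h_i+h_j-h_{ij}=r_{ij}+r_{123}$, which proves the second assertion. If all three sums are positive, the identity $\mathbf e_{12}+\mathbf e_{13}+\mathbf e_{23}=\mathbf e_{123}+\mathbf e_{123'}$ lets us choose a representation with $r_{123}>0$. Take $n$ large and put $p=r_{123'}/\log n$. With probability $p$, let $(Y_1,Y_2,Y_3)$ be the coordinates of a uniformly random cell of a Latin square of order $n$. Otherwise let all three variables take one additional value. The resulting entropy vector is $\hb(p)\mathbf e_{123}+r_{123'}\mathbf e_{123'}$. For large $n$ we have $\hb(p)\leq r_{123}$, and Proposition \ref{prop:sum} completes the proof.
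\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The entropic points of $\conv(R_{12},R_{23},R_{123'})$, and of the four-dimensional face in Corollary \ref{cor:four}, have been characterized outside a bounded set. In every sufficiently late gap, the boundary is attained either by the binary construction combined with a Latin square of order $m$, or by a Latin square of order $m+1$ with a subsquare of order $\lfloor(m+1)/2\rfloor$. Formula \eqref{eq:main} also holds for $m=1$, by Theorem \ref{thm:LC}. For $2\leq m<m_0$ it is proved here only near the lower corner of the gap. It remains to find an explicit value of $m_0$, and to decide whether other arrays do better in these finitely many gaps.

\end{document}
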